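# Lossless Decentralization for Interconnected Systems with Arbitrary Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable certificates for delayed networks restrict every agent to local feedback and a local Lyapunov function. We ask what this restriction costs in discrete-time networks with additive disturbances and a time-varying delay on every coupling.

First, we consider continuous nonlinear agents with arbitrary sensors, under a boundedness assumption on the inputs and with packet reordering allowed. Suppose centralized controllers attain an input-to-state stability estimate uniformly in the delays, with time counted in updates. Then local controllers attain the same estimate, with the same constants, on every network built from the same agents. Second, if each agent measures its own state and its delayed neighbor states, this happens exactly when a memoryless policy with a vector Lyapunov–Razumikhin certificate exists. Third, for linear agents with these measurements, certified local ReLU feedback approaches the best centralized disturbance margin as the delay bound grows, even if packets arrive in order. We bound the gap independently of the network size and give nearly matching lower bounds.

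## 1. Introduction

Platoons, robot formations and power networks are usually controlled agent by agent. A central controller that knows every current measurement can anticipate a disturbance before it reaches a given agent, so decentralization normally has a price. With constant delays, the ratio of the two optimal gains can be arbitrarily large for three linear agents (Appendix B).

Zhou, Wang and Yang (2026) proposed a scalable architecture for networks with delayed couplings. Each agent applies a memoryless neural policy to its own state and its delayed neighbor states. Each agent also carries one Lyapunov function, which is reused in larger networks with the same local structure. When this synthesis fails, the designer cannot tell whether memory, delay prediction or global coordination would have succeeded.

Answering that question requires a comparison with every causal controller. A converse Lyapunov theorem is not enough, because it starts from a given closed loop, and a centralized closed loop has no local structure.

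*Statement of Contribution.* We prove that arbitrary time-varying delays remove the advantage of centralization in three senses.

1. **Nonlinear output feedback.** Under Assumption 3.1, and with reordering allowed, every delay-uniform stability estimate (Definition 3.3) attained centrally on one network is attained locally on all networks built from its agents. Overshoot, decay rate and gain are unchanged (Theorem 4.3). Even a centralized asymptotic gain, if valid under unbounded delays, becomes a local peak gain (Theorem 4.4).
2. **Completeness of certificates.** With the measurements of Zhou et al., these local controllers can be chosen memoryless and certified. The certificates can be smoothed away from the origin at an arbitrarily small loss (Theorem 4.5).
3. **Finite delays and in-order delivery.** For linear agents of dimension at most $n$ with these measurements, certified ReLU feedback loses $O(\tau^{-2/(n+3)})$ in disturbance margin under delay bound $\tau$. With in-order delivery it loses $O(\log\log\tau/\log\tau)$. Neither bound depends on the network size. The worst-case losses are at least of order $\tau^{-2/(n-1)}$ for $n\ge2$ and $1/\log\tau$ for $n\ge4$, respectively (Theorems 5.1 and 5.2).

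## 2. Related Work

### 2.1 Stability of Delayed Networks

Max-form Razumikhin conditions for discrete-time networks appear in Gielen, Lazar and Teel (2012). Xie, Russo and Middleton (2020) give sufficient conditions for scalability under delays. Mo et al. (2023) prove a converse for exponential input-to-state stability (ISS) of a fixed closed loop, with a look-back horizon that may exceed the delay. Grüne (2002) constructs Lyapunov functions that preserve prescribed gains and rates, and our minimum-label construction follows his idea.

Replaying old values to obtain necessary conditions goes back to asynchronous iterations (Chazan and Miranker, 1969; Bertsekas and Tsitsiklis, 1989). Khammash and Pearson (1991) prove small-gain conditions necessary against norm-bounded perturbations. These converses concern a given closed loop. In our setting a controller can observe the replay and adapt to it, and we have to construct a different controller.

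### 2.2 Decentralized and Certified Control

Optimal decentralized control is difficult in general (Witsenhausen, 1968). For networked linear-quadratic control, local controllers approach the centralized optimum as their communication radius grows (Shin et al., 2022; Zhou and Matias, 2026). Ballotta, Jovanović and Schenato (2021) show that decentralization can win when additional links add latency. Here the central controller receives all measurements instantly, and the local controllers get no additional communication.

Separable invariant sets and contracts give sufficient conditions for local synthesis (Nilsson and Ozay, 2015; Ghasemi, Sadraddini and Belta, 2022). For a single linear plant, Blanchini and Sznaier (1995) and Shamma (1996) show that static nonlinear state feedback can replace dynamic feedback in peak-to-peak control. Theorem 5.1 removes centralization as well as memory. Its last step uses the vertex controller of Gutman and Cwikel (1986).

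## 3. Problem Statement

Let $\mathcal I$ be a network with a finite agent set $\mathcal N$ and neighbor sets $\mathcal E_i\subset\mathcal N\setminus\{i\}$. Its dynamics are
$$
x_{i,k+1}=f_i(x_{i,k},u_{i,k},y_{i,k})+d_{i,k},\qquad y_{i,k}=(y_{ij,k})_{j\in\mathcal E_i},\qquad y_{ij,k}=x_{j,t_{ij,k}}. \tag{1}
$$
Here $x_{i,k},d_{i,k}\in\mathbb R^{n_i}$ and $u_{i,k}\in U_i\subset\mathbb R^{p_i}$. We call $t_{ij,k}\le k$ a *stamp* and $k-t_{ij,k}$ a *delay*. Stamps are chosen independently on each link and need not be monotone in $k$. As in Zhou et al., an agent's own state is not delayed.

We write $|\cdot|$ for the Euclidean norm of an agent's vector, and $|x_k|=\max_i|x_{i,k}|$ for stacked vectors. The supremum over time is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball. A run is *from rest* if $x_0=0$ and all stamps are nonnegative.

**Assumption 3.1.** Each $U_i$ is nonempty and closed, and each $f_i$ is continuous. If $x$, $y$ and $f_i(x,u,y)$ remain bounded along a sequence, then so does $u$.

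The last condition holds if $U_i$ is compact or if the previous input is part of the state.

Agent $i$ measures
$$
m_{i,k}=\big(h_i(x_{i,k}),\,(y_{ij,k})_{j\in\mathcal R_i}\big),
$$
where $h_i$ is any function and $\mathcal R_i\subset\mathcal E_i$ lists the measured links. Sensor noise can be modeled by extra state coordinates. The case $h_i=\mathrm{id}$, $\mathcal R_i=\mathcal E_i$, used by Zhou et al., is called *full local information*.

A *centralized controller* is any deterministic rule that computes $u_k$ from the measurements of all agents and the stamps on all measured links, up to and including time $k$. A *local controller* computes $u_{i,k}$ from $m_{i,0},\dots,m_{i,k}$ alone.

**Definition 3.2 (Networks built from $\mathcal I$).** A finite network is *built from $\mathcal I$* if each of its agents is a copy of some $i\in\mathcal N$, and each input $y_{ij}$ of that copy is either zero or the delayed state of a copy of $j$. All copies of $i$ run the same local control law.

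This is a typed version of the substructure isomorphism of Zhou et al. For example, directed chains of every length are built from a ring of two agents.

Elapsed time cannot measure decay uniformly in the delays, because a link can hold an old value indefinitely. We therefore count updates.

**Definition 3.3 (Delay-uniform ISS estimate).** Let $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\lambda\in(0,1)$. Along a run from rest, set $v_0=0$ and
$$
v_{k+1}=\max\Big\{\lambda v_k,\ \lambda\max_{i,j}v_{t_{ij,k}},\ \alpha_2(|d_k|)\Big\}. \tag{2}
$$
A controller *attains $(\alpha_1,\alpha_2,\lambda)$ under delay bound $\tau$* if $\alpha_1(|x_k|)\le v_k$ on every run from rest with delays at most $\tau$.

Without delays this reads $\alpha_1(|x_k|)\le\max_{t<k}\lambda^{k-1-t}\alpha_2(|d_t|)$, the usual fading-memory form of ISS. With delays, the exponent becomes the least number of updates linking time $t+1$ to time $k$. This number is at least $(k-1-t)/(\tau+1)$.

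## 4. Lossless Decentralization and Vector Lyapunov–Razumikhin Certificates

**Definition 4.1 (Certificate).** Let $\lambda\in(0,1]$. An *$(\alpha_1,\alpha_2,\lambda)$-certificate* consists of lower semicontinuous functions $V_i$ and policies $\pi_i$ with values in $U_i$ such that, for all $x,y,d$,
$$
\alpha_1(|x|)\le V_i(x)\le\alpha_2(|x|), \tag{3}
$$
$$
V_i\big(f_i(x,\pi_i(x,y),y)+d\big)\le\max\Big\{\lambda V_i(x),\ \lambda\max_{j\in\mathcal E_i}V_j(y_j),\ \alpha_2(|d|)\Big\}. \tag{4}
$$

**Remark 4.2.** Theorem 4.1 of Zhou et al. imposes a decrement only when the delayed Lyapunov values are at most $pV_i(x_{i,k})$. As printed, that condition does not imply stability. Two scalar agents with $x_{i,k+1}=2\max\{|x_{j,k-1}|-p|x_{i,k}|,0\}$ satisfy it with $V_i=|\cdot|$, yet both can follow the trajectory $1,0,2,0,4,\dots$. We therefore use the standard max form (4).

Our main result is the following equivalence (see Appendices A.1–A.3 for the proof).

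**Theorem 4.3 (Lossless decentralization).** *Under Assumption 3.1, let $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\lambda\in(0,1)$. The following are equivalent.*

*(i) For every $\tau$, some centralized controller, which may depend on $\tau$, attains $(\alpha_1,\alpha_2,\lambda)$ on $\mathcal I$ under delay bound $\tau$.*

*(ii) One family of local controllers attains $(\alpha_1,\alpha_2,\lambda)$ on every network built from $\mathcal I$, under every delay bound $\tau$. Moreover, from any initial history $\phi$,*
$$
\alpha_1(|x_k|)\le\max\big\{\lambda^{k/(\tau+1)}\alpha_2(\|\phi\|),\ \alpha_2(\|d\|)\big\}. \tag{5}
$$

*With full local information, they are also equivalent to:*

*(iii) An $(\alpha_1,\alpha_2,\lambda)$-certificate exists.*

*In that case its memoryless policies satisfy (ii).*

Estimate (5) is scalable ISS, since its constants do not depend on the network size. Thus a property of one centrally controlled network yields decentralization and scalability together.

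The next theorem, proved in the same appendices, assumes nothing about transients.

**Theorem 4.4 (Centralized asymptotic gain gives local peak gain).** *Under Assumption 3.1, let $\mu\in\mathcal K_\infty$. Suppose one centralized controller on $\mathcal I$ ensures*
$$
\limsup_k|x_k|\le\mu\big(\limsup_k|d_k|\big)
$$
*on every run from rest with bounded disturbances and $t_{ij,k}\to\infty$. Then there are local controllers such that, on every network built from $\mathcal I$ and for all delays,*
$$
\sup_{k\ge0}|x_k|\le\mu\big(\max\{\|\phi\|,\|d\|\}\big).
$$
*With full local information, they can be chosen as the policies of a $(\mu^{-1},\mathrm{id},1)$-certificate.*

Theorem 4.4 gives stability and the gain $\mu$, but does not assert convergence of the local closed loop.

Uniform approximation by neural networks requires continuous certificates. The next result provides them (Appendix A.4).

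**Theorem 4.5 (Smooth certificates).** *Under Assumption 3.1, suppose an $(\alpha_1,\alpha_2,\lambda)$-certificate exists. For every $c>1$ there is an $(\alpha_1(\cdot/c),\alpha_2(c\,\cdot),\lambda)$-certificate whose functions $V_i$ are continuous, and $C^\infty$ away from the origin.*

These are existence results. The output-feedback controllers may use unbounded memory, and the memoryless policies may be discontinuous. For linear agents we next obtain finite ReLU networks from a finite delay bound.

## 5. Neural Certificates under a Finite Delay Bound

### 5.1 Synthesis of Neural Certificates

Assume full local information, $U_i=\mathbb R^{p_i}$, and
$$
f_i(x,u,y)=A_{ii}x+\sum_{j\in\mathcal E_i}A_{ij}y_j+B_iu .
$$
Assumption 3.1 is not needed in this section. Put $n=\max_in_i$ and $a=\max_i\sum_{j\in\mathcal E_i\cup\{i\}}\|A_{ij}\|_2$. We compare three disturbance margins.

- $r_{\rm any}(\tau)$ is the supremum of the $r\ge0$ for which some centralized controller keeps $\|x\|\le1$ on all runs from rest with $\|d\|\le r$ and delays at most $\tau$.
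- $r_{\rm ord}(\tau)$ is defined in the same way for *in-order* delivery, $t_{ij,k+1}\ge t_{ij,k}$. This models receivers that discard overtaken packets.
- $r_{\rm cert}$ is the supremum of the $r>0$ for which an $(\mathrm{id},\mathrm{id}/r,\lambda)$-certificate exists with $\lambda<1$, polyhedral norms $V_i$ and continuous piecewise linear $\pi_i$. It is zero if there is none.

Every continuous piecewise linear function with finitely many pieces is exactly a ReLU network (Arora et al., 2018). So $r_{\rm cert}$ is a margin of certified local ReLU feedback. Each such certificate gives (5), with gain $1/r$, on every network built from $\mathcal I$.

**Theorem 5.1 (Near-optimality of certified ReLU feedback).** *For these linear networks, $r_{\rm cert}\le r_{\rm any}(\tau)\le r_{\rm ord}(\tau)$. For every integer $\ell\ge1$:*

*(i) if $\tau\ge(9\ell)^{(n+3)/2}$, then $r_{\rm any}(\tau)\le r_{\rm cert}+3a/\ell$;*

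*(ii) if $\tau\ge(9\ell)^{\ell(n+3)/2}$, then $r_{\rm ord}(\tau)\le r_{\rm cert}+3a/\ell$.*

The proof is in Appendix A.5. The competing controller may know $\tau$ and $r$, and it need not make the state converge.

### 5.2 Scalability Analysis

The thresholds involve only the dimension of one agent. For fixed $n$ and $a$, the two gaps are $O(\tau^{-2/(n+3)})$ and $O(\log\log\tau/\log\tau)$, uniformly over all network sizes and topologies. These rates cannot be improved much (Appendix A.6).

**Theorem 5.2 (Lower bounds).**

*(i) For each $n\ge2$ there is $c_n>0$ such that, for every $\tau\ge1$, some linear network with agent dimensions at most $n$ and $a=1$ has $r_{\rm any}(\tau)-r_{\rm cert}\ge c_n\tau^{-2/(n-1)}$.*

*(ii) There are $c>0$ and a two-agent linear network with $n=4$ and $a=3/2$ such that $r_{\rm cert}=0$ and $r_{\rm ord}(\tau)\ge c/\log\tau$ for all $\tau\ge2$.*

## 6. Conclusion

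For the networks (1), local controllers attain every delay-uniform ISS estimate that centralized controllers attain. With full local information, memoryless policies with vector Lyapunov–Razumikhin certificates suffice. For linear agents, the loss under a finite delay bound decays polynomially with reordering and, in the worst case, only about logarithmically without it.

Three questions remain open: the exact exponent between $2/(n+3)$ and $2/(n-1)$, whether the factor $\log\log\tau$ is needed, and when the output-feedback controllers have finite-dimensional realizations.

## References

- Arora, Basu, Mianjy, Mukherjee (2018). Understanding deep neural networks with rectified linear units. ICLR.
- Ballotta, Jovanović, Schenato (2021). Can decentralized control outperform centralized? The role of communication latency. arXiv:2109.00359.
- Bertsekas, Rhodes (1971). On the minimax reachability of target sets and target tubes. *Automatica* 7.
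- Bertsekas, Tsitsiklis (1989). *Parallel and Distributed Computation*. Prentice Hall.
- Blanchini, Sznaier (1995). Persistent disturbance rejection via static-state feedback. *IEEE TAC* 40.
- Chazan, Miranker (1969). Chaotic relaxation. *Linear Algebra Appl.* 2.
- Ghasemi, Sadraddini, Belta (2022). Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts. arXiv:2208.01701.
- Gielen, Lazar, Teel (2012). Input-to-state stability analysis for interconnected difference equations with delay. *Math. Control Signals Systems* 24.
- Grüne (2002). Input-to-state dynamical stability and its Lyapunov function characterization. *IEEE TAC* 47.
- Gutman, Cwikel (1986). Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. *IEEE TAC* 31.
- Khammash, Pearson (1991). Performance robustness of discrete-time systems with structured uncertainty. *IEEE TAC* 36.
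- Mo, Yu, Hou, Dasgupta (2023). Razumikhin-type ISS Lyapunov function and small gain theorem for discrete time time-delay systems with application to a biased min-consensus protocol. arXiv:2310.03347.
- Nilsson, Ozay (2015). Synthesis of separable controlled invariant sets for modular local control design. arXiv:1510.02990.
- Rockafellar, Wets (1998). *Variational Analysis*. Springer.
- Shamma (1996). Optimization of the $\ell^\infty$-induced norm under full state feedback. *IEEE TAC* 41.
- Shin, Lin, Qu, Wierman, Anitescu (2022). Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551.
- Witsenhausen (1968). A counterexample in stochastic optimum control. *SIAM J. Control* 6.
- Xie, Russo, Middleton (2020). Scalability in nonlinear network systems affected by delays and disturbances. arXiv:2006.07422.
- C. Zhou, Matias (2026). Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699.
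- J. Zhou, Wang, Yang (2026). Neural vector Lyapunov–Razumikhin certificates for delayed interconnected systems. ICML; arXiv:2604.00774.

## Appendix A. Theoretical Results

Theorems 4.3 and 4.4 rest on one idea. We drive the centralized closed loop until replaying stored states can produce almost nothing new. Each agent then runs a private simulation of the central controller, started from that history.

Controllers are deterministic. When constructing a run, we may therefore choose the stamps of step $k$, observe $u_k$, and then choose $d_k$.

### A.1 Saturated Runs

For Theorem 4.4, take $(\alpha_1,\alpha_2,\lambda)=(\mu^{-1},\mathrm{id},1)$. Fix an integer $\nu\ge1$.

Consider a finite run from rest, under some centralized controller, that ends at time $T$ with $x_T=0$. Let $\mathcal T\subset\{0,\dots,T\}$ be a set of *stored times* containing $T$, with labels $w_t\ge0$ and $w_T\le1/\nu$.

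A continuation of the run whose stamps all lie in $\mathcal T$ receives labels $w_k$, $k>T$, by recursion (2). We call it a *test* if it has at most $\nu$ steps and these labels are at most $\nu$. The run is *$\nu$-saturated* if:

- **(S1)** $|x_t|\le\alpha_1^{-1}(w_t)+1/\nu$ for all $t\in\mathcal T$.
- **(S2)** For every test, every time $k\ge T$ in it and every agent $i$, some $t\in\mathcal T$ satisfies $|x_{i,k}-x_{i,t}|\le1/\nu$ and $w_t\le w_k+1/\nu$.

**Lemma A.1.** *Under Theorem 4.3(i), or under the hypothesis of Theorem 4.4, a $\nu$-saturated run exists for every $\nu$.*

*Proof.* **Case 1: Theorem 4.3(i).** We store all times and use $w=v$. For each agent, partition the compact set $\{(x,w):\alpha_1(|x|)\le w\le\nu\}$ into finitely many cells of diameter at most $1/\nu$. Let $M$ be the total number of cells.

Choose $q\ge1$ such that $\eta=\lambda^q\nu$ satisfies $\max\{\eta,\alpha_2(\alpha_1^{-1}(\eta))\}\le1/\nu$. Use the controller for $\tau=(M+1)(\nu+q)$. All runs below have length at most $\tau$, so its estimate applies to them and gives (S1).

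A *reset* consists of $q$ steps with zero delays. The disturbance is zero except in the last step, where it is chosen to make the next state zero. Suppose the reset starts with label at most $\nu$. A zero disturbance in the last step would leave a label at most $\eta$, so the canceling disturbance has norm at most $\alpha_1^{-1}(\eta)$. Hence the reset ends with state zero and label at most $1/\nu$.

Start with the run of length zero. Whenever (S2) fails, append a violating test and then a reset. All labels stay at most $\nu$. The violating pair $(x_{i,k},w_k)$ lies in a cell that agent $i$ had not visited before. So (S2) holds after at most $M$ rounds.

**Case 2: Theorem 4.4.** Put $r_l=l/\nu$. We treat $l=\nu^2,\dots,1,0$ in turn, extending the run and choosing times $\theta_{\nu^2}\le\dots\le\theta_0$. Call a step *$l$-admissible* if its disturbance has norm at most $r_l$ and all its stamps are at least $\theta_l$.

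At stage $l$, consider extensions with disturbances at most $r_l$ and stamps no earlier than the start of the stage. We claim that one of them ends at a time $\theta_l$ such that
$$
|x_k|\le\mu(r_l)+1/\nu\quad\text{for all }k\ge\theta_l\text{ in every $l$-admissible continuation}. \tag{6}
$$
Otherwise each such extension can be continued, with disturbances at most $r_l$ and stamps no earlier than its end, so as to violate this bound. Concatenate infinitely many such continuations, each of at least one step. The resulting run has stamps tending to infinity, $\limsup|d_k|\le r_l$ and $\limsup|x_k|>\mu(r_l)$, a contradiction.

Next, partition each agent's ball of radius $\mu(r_l)+1/\nu$ into finitely many cells of diameter at most $1/\nu$. Extend the run by $l$-admissible steps so as to maximize the total number of cells visited since $\theta_l$. No further $l$-admissible continuation can visit a new cell. This property and (6) persist, because all steps of later stages are $l$-admissible.

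After stage $0$, take one step with zero delays and a disturbance that makes the state zero. By (6) for $l=0$, this disturbance has norm at most $1/\nu$. The step is therefore $l$-admissible for all $l\ge1$. Let $T$ be the final time, and set
$$
\mathcal T=\{\theta_{\nu^2},\dots,T\},\qquad w_t=\min\{r_l: l\ge1,\ t\ge\theta_l\}.
$$
Then $w_T=1/\nu$, and (6) gives (S1).

For a time $k$ of a test, let $l\ge1$ be least with $r_l\ge w_k$. Since $\lambda=1$, all steps of the test before $k$ are $l$-admissible. Thus $x_{i,k}$ lies in a cell visited at a stored time $t\ge\theta_l$, and $w_t\le r_l\le w_k+1/\nu$. This is (S2). ∎

### A.2 Local Controllers

A *play* of agent $i$ is a trajectory $x_{k+1}=f_i(x_k,u_k,y_k)+d_k$ under its local controller, with arbitrary $x_0$, inputs $y_k$ and disturbances $d_k$. Along a play, define
$$
b_0=\alpha_2(|x_0|),\qquad b_{k+1}=\max\Big\{\lambda b_k,\ \lambda\max_{j\in\mathcal E_i}V_j(y_{j,k}),\ \alpha_2(|d_k|)\Big\}.
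$$

**Lemma A.2.** *If a $\nu$-saturated run exists for every $\nu$, then there are lower semicontinuous $V_i$ satisfying (3), and local controllers, such that $V_i(x_k)\le b_k$ in every play.*

*Proof.* **The functions.** Superscripts $\nu$ refer to the $\nu$-th run. Let
$$
C_i^\nu=\{(x^\nu_{i,t},w):t\in\mathcal T^\nu,\ w\ge w_t^\nu\}.
$$
Along a subsequence, these sets converge in the Painlevé–Kuratowski sense to closed sets $C_i$ (Rockafellar and Wets, 1998, Theorem 4.18). That is, every point of $C_i$ is a limit of points of $C_i^\nu$, and every cluster point of such points belongs to $C_i$. Fix a free ultrafilter $\mathfrak U$ on this subsequence.

Define $V_i(x)=\min\{w:(x,w)\in C_i\}$, with $\min\emptyset=\infty$. This function is lower semicontinuous. It satisfies $V_i(0)=0$ because $x^\nu_{T^\nu}=0$ and $w^\nu_{T^\nu}\to0$. By (S1), $V_i(x)\ge\alpha_1(|x|)$.

For each $j$ and each $y$ with $V_j(y)<\infty$, fix stored times $t=t_j^\nu(y)$ such that
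$$
x^\nu_{j,t}\to y,\qquad \limsup_\nu w^\nu_t\le V_j(y). \tag{7}
$$

**The controller.** For each $\nu$, agent $i$ simulates a continuation of the $\nu$-th run, identifying its own time $k$ with $T^\nu+k$.

- Every other agent receives zero disturbance, and the stamp $T^\nu$ on all its links.
- Agent $i$ reports its real reading $h_i(x_k)$.
- On each measured link $j$, agent $i$ reports the stamp $t_j^\nu(y_{j,k})$ and the state stored at that time.

The other agents never receive a new state of agent $i$. The simulation therefore needs only the local measurements of $i$. Let $u_k^\nu$ be the input that the simulated central controller assigns to $i$. The local controller applies $u_k=\lim_{\mathfrak U}u_k^\nu$, or a fixed element of $U_i$ if this is undefined.

**Plays from zero.** Take a play with $x_0=0$ and all $V_j(y_{j,k})$ finite. We realize each simulation as an actual continuation. Use the stamps $t_j^\nu(y_{j,k})$ on all links of $i$, measured or not, and call the resulting inputs $y_k^\nu$. Give agent $i$ the disturbance
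$$
d_k^\nu=x_{k+1}-f_i(x_k,u_k^\nu,y_k^\nu).
$$
Its state at time $T^\nu+k$ is then exactly $x_k$, and the central controller receives exactly the simulated data.

We show by induction that $\lim_{\mathfrak U}w^\nu_{T^\nu+k}\le b_k$. This holds for $k=0$. Assume it up to $k$.

Replace $d_k^\nu$ by zero for the moment. By (7) and the induction hypothesis, the first $k+1$ steps then form a test with uniformly bounded labels, for all $\nu$ in some member of $\mathfrak U$. By (S2) and (S1), the states $f_i(x_k,u_k^\nu,y_k^\nu)$ are bounded for those $\nu$. By Assumption 3.1, so are the inputs $u_k^\nu$.

Hence $u_k=\lim_{\mathfrak U}u_k^\nu$ exists in $U_i$. Continuity of $f_i$ gives $\lim_{\mathfrak U}d_k^\nu=d_k$. Recursion (2) and (7) now complete the induction.

For fixed $k$, the first $k$ steps of the realized continuation are thus a test for all $\nu$ in a member of $\mathfrak U$. By (S2), $C_i^\nu$ contains a point $(x^\nu,\,w^\nu_{T^\nu+k}+1/\nu)$ with $|x^\nu-x_k|\le1/\nu$. The limit along $\mathfrak U$ lies in $C_i$, so $V_i(x_k)\le b_k$.

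**Arbitrary plays.** One step from zero with zero neighbor inputs gives $V_i(f_i(0,u_0,0)+d)\le\alpha_2(|d|)$. Taking $d=0$ shows that $f_i(0,u_0,0)=0$. Hence $V_i(x)\le\alpha_2(|x|)$ for all $x$, and the finiteness restriction above is void.

Finally, let the controller prefix the fictitious measurement $(h_i(0),0)$ to its data. Any initial state $x_0$ is then the result of one step from zero with disturbance $x_0$, and its label is $\alpha_2(|x_0|)$. ∎

### A.3 Proof of Theorems 4.3 and 4.4

**From plays to networks.** Use the controllers given by Lemmas A.1 and A.2 in any network built from $\mathcal I$. The trajectory of each agent is a play.

On a run from rest, induction on $k$ shows that every agent has $b_k\le v_k$. Hence $\alpha_1(|x_k|)\le v_k$.

From an initial history $\phi$, the same induction bounds every $b_k$ by the right-hand side of (5), because
$$
\lambda\cdot\lambda^{(k-\tau)/(\tau+1)}=\lambda^{(k+1)/(\tau+1)}.
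$$
For $\lambda=1$ no delay bound is needed. This proves (i)⇒(ii) and the estimate of Theorem 4.4.

Local controllers form a centralized controller, so (ii)⇒(i). Under full local information, the policies of a certificate satisfy $V_i(x_k)\le b_k$ by (3) and (4). The argument above then gives (iii)⇒(ii).

**Removing memory.** Assume full local information. Let $D_i$ be the closure of the set of pairs $(x_k,w)$ with $w\ge b_k$, over all plays of Lemma A.2 and all $k$. Put $W_i(x)=\min\{w:(x,w)\in D_i\}$. Then $W_i$ is lower semicontinuous, and $V_i\le W_i\le\alpha_2(|\cdot|)$.

Fix $x$ and $y$. Choose finite plays ending in states $x^m\to x$, with final labels $b^m$ satisfying $\limsup b^m\le W_i(x)$. Feed the input $y$ to each of them, and let $u^m$ be the controller's answer.

Lemma A.2 with zero disturbance shows that $f_i(x^m,u^m,y)$ is bounded. So a subsequence of $u^m$ converges, and we define $\pi_i(x,y)$ as its limit. For every $d$, the set $D_i$ contains
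$$
\Big(f_i(x^m,u^m,y)+d,\ \max\big\{\lambda b^m,\ \lambda\max_jV_j(y_j),\ \alpha_2(|d|)\big\}\Big).
$$
Passing to the limit and using $V_j\le W_j$ gives (4) for $(W_i,\pi_i)$. This proves (i)⇒(iii) and the last claim of Theorem 4.4. ∎

### A.4 Proof of Theorem 4.5

Write $\xi=(\xi_j)_{j\in\mathcal E_i\cup\{i\}}$ for $(x,y)$, and $f_i(\xi,u)$ for $f_i(x,u,y)$. Choose $\theta\in(0,1/4)$ with $1+\theta\le c(1-2\theta)$, and put $e(v)=\theta\alpha_2^{-1}(\lambda v)$. Note that $\alpha_1\le\alpha_2$.

By (3), (4) and Assumption 3.1, each $\pi_i$ is bounded on bounded sets. Uniform continuity on compact sets therefore gives a continuous function $\delta>0$ on $(0,\infty)$ such that, for all $i$,
$$
\max_jV_j(\xi'_j)\le v,\quad|\xi-\xi'|\le\delta(v)\quad\Longrightarrow\quad|f_i(\xi,\pi_i(\xi'))-f_i(\xi',\pi_i(\xi'))|\le e(v).
$$
For $s>0$, let $\rho(s)$ be the smaller of $\theta\alpha_2^{-1}(\alpha_1(s/4))$ and the minimum of $\delta$ on $[\alpha_1(s/2),\alpha_2(s)]$. Then $\rho$ is continuous and $0<\rho(s)\le\theta s$.

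**The new functions.** Take a locally finite smooth partition of unity $(\psi_m)$ on $\mathbb R^{n_i}\setminus\{0\}$, and points $z_m$ such that $|x-z_m|\le\rho(|x|)$ on the support of $\psi_m$. Set $W_i=\sum_m\psi_mV_i(z_m)$ and $W_i(0)=0$.

Every $x$ has points $x^\pm$ within distance $\rho(|x|)$ such that $V_i(x^-)\le W_i(x)\le V_i(x^+)$, where $\rho(0)=0$. This gives the required bounds (3), and with them continuity at zero.

**The new policy.** At $\xi=0$, keep the old input. Then $f_i=0$, and (4) follows from the upper bound on $W_i$.

For $\xi\ne0$, let $v=\max_jW_j(\xi_j)$. Put $\xi_j'=\xi_j$ if $\alpha_2(|\xi_j|)\le v$, and $\xi_j'=\xi_j^-$ otherwise. In the second case $\alpha_1(|\xi_j|/2)\le v<\alpha_2(|\xi_j|)$. So $\max_jV_j(\xi_j')\le v$ and $|\xi-\xi'|\le\delta(v)$.

Apply $u=\pi_i(\xi')$, and let $z=f_i(\xi,u)$ and $z'=f_i(\xi',u)$. Then $|z-z'|\le e(v)$ and $|z|\le2\alpha_1^{-1}(\lambda v)$. Consequently $|z+d|\le\max\{4\alpha_1^{-1}(\lambda v),2|d|\}$, and so $\rho(|z+d|)\le e(v)+\theta|d|$. Therefore
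$$
|(z+d)^+-z'|\le(1+\theta)|d|+2e(v)\le\max\{c|d|,\ \alpha_2^{-1}(\lambda v)\}.
$$
Apply (4) at $\xi'$ with the disturbance $(z+d)^+-z'$. This gives $W_i(z+d)\le\max\{\lambda v,\alpha_2(c|d|)\}$. ∎

### A.5 Proof of Theorem 5.1

The inequality $r_{\rm cert}\le r_{\rm any}(\tau)$ follows from (3) and (4), and $r_{\rm any}\le r_{\rm ord}$ is immediate. For (i) and (ii), fix a centralized controller that tolerates some $r>3a/\ell$ in the relevant delay class. We show that $r_{\rm cert}\ge r-3a/\ell$.

**Step 1: The schedule.** Let $J=\lceil(9\ell)^{(n+1)/2}\rceil$ and $Q=\ell J$, so that $2Q\le(9\ell)^{(n+3)/2}$. A *trial* has $\ell$ steps, and an *epoch* has $J$ trials. The run has $\ell$ *stages*, each made of epochs.

Let $e(k)$ be the epoch of step $k$. Let $H_j(e)$ be the set of states of agent $j$ during epoch $e$, including both endpoints. All stamps of step $k$ will lie in a window $e^-(k)$. In stage 1 the window is time $0$, with $H_j=\{0\}$. Later windows are as follows.

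- For (i), each stage is one epoch, and the window is the previous epoch. Delays are at most $2Q\le\tau$.
- For (ii), stage $m$ has $Q^{\ell-m}$ epochs. Its number of steps equals the number of epochs of stage $m-1$, and its $q$-th step uses the $q$-th of those epochs. Every choice of stamps is then in order, and delays are at most $2Q^\ell\le\tau$.

Let $\mathrm{Av}$ denote the average over a uniformly chosen stage and a uniformly chosen step in it. In both schedules, every function $\varphi$ of the windows and epochs with values in $[0,1]$ satisfies
$$
\mathrm{Av}\,\varphi(e^-(k))\ge\mathrm{Av}\,\varphi(e(k))-1/\ell. \tag{8}
$$

**Step 2: One trial.** Consider agent $i$ in a trial from $k_0$ to $k_1=k_0+\ell$. Let $K$ be the convex hull of its states in the current epoch up to $k_0$, and put $G^\delta=\mathbb B\cap(K+\delta\mathbb B)$. Following Bertsekas and Rhodes (1971), define $S^\delta_{k_1}=G^\delta$ and
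$$
S_k^\delta=\Big\{x\in G^\delta:\ \forall y\in\prod_jH_j(e^-(k))\ \ \exists u:\ f_i(x,u,y)+r\mathbb B\subset S^\delta_{k+1}\Big\}.
$$
If $x_{i,k_0}\notin S^\delta_{k_0}$, we can force agent $i$ out of $G^\delta$ during the trial, whatever inputs are applied. This uses only its own incoming stamps and its own disturbance, so it can be done for all agents at once.

Since $G^2=\mathbb B$, the controller's guarantee implies $x_{i,k_0}\in S^2_{k_0}$. Let $\delta$ be the least nonnegative multiple of $1/\ell$ with $x_{i,k_0}\in S^\delta_{k_0}$.

If $\delta>0$, force an exit from $G^{\delta-1/\ell}$. The state cannot leave $\mathbb B$, so it reaches a distance $\eta>\delta-1/\ell$ from $K$. If $\delta=0$, set $\eta=0$. All remaining choices are arbitrary within the windows and the disturbance bound.

**Step 3: The average of $\delta$ is small.** Embed the agent's state space in $\mathbb R^n$, and let $\Omega_n$ be the volume of the unit ball, with $\Omega_0=1$.

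Adding to $K$ a point at distance $\eta\le2$ adds to $K+2\mathbb B$ a cap of height $\eta$ of a ball of radius 2. The base of this cap has radius at least $\sqrt{2\eta}$. Its volume is thus at least that of the inscribed cone, which is at least $\Omega_{n-1}(2\eta)^{(n-1)/2}\eta/n$.

All these sets lie in $3\mathbb B$, and $\Omega_n\le2\Omega_{n-1}$. Summing over the trials of one epoch gives
$$
\sum\eta^{(n+1)/2}\le3^n\cdot2n\,2^{-(n-1)/2}\le3^{n+1}.
$$
By the power mean inequality, the mean of $\eta$ is at most $9J^{-2/(n+1)}\le1/\ell$. Hence $\mathrm{Av}\,\delta\le2/\ell$ for every agent.

**Step 4: Averaging the sets.** For step $k$ of agent $i$, use the $\delta$ of its trial and put
$$
S^-_{i,k}=S_k^\delta,\qquad S^+_{i,k}=S^\delta_{k+1},\qquad Z_{i,k}=\{z:z+r\mathbb B\subset S^+_{i,k}\}.
$$
These are nonempty subsets of $\mathbb B$. For such a set $S$, the half-width $\omega[S](p)=\frac12\sup_{x,x'\in S}\langle p,x-x'\rangle$ is a seminorm bounded by $|p|$.

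Define $g_i=\mathrm{Av}\,\omega[Z_{i,k}]$ and $s_i=g_i+r|\cdot|$. Then
$$
s_i\le\mathrm{Av}\,\omega[S^+_{i,k}]\le|\cdot|. \tag{9}
$$
Telescoping within each trial gives $\mathrm{Av}\,\omega[S^-_{i,k}]\ge s_i-|\cdot|/\ell$.

Also $S^+_{j,k}\subset\operatorname{conv}H_j(e(k))+\delta\mathbb B$. So (8), (9) and Step 3 give $\mathrm{Av}\,\omega[H_j(e^-(k))]\ge s_j-3|\cdot|/\ell$.

By the definition of $S_k^\delta$,
$$
A_{ii}S^-_{i,k}+\sum_{j\in\mathcal E_i}A_{ij}H_j(e^-(k))\subset Z_{i,k}+\operatorname{im}B_i .
$$
Take half-widths in a direction $p\perp\operatorname{im}B_i$ and average. The result is
$$
\sum_{j\in\mathcal E_i\cup\{i\}}s_j(A_{ij}^\top p)\le g_i(p)+\frac{3a}{\ell}|p|. \tag{10}
$$
Let $Z_i$ be the symmetric compact convex set with support function $g_i+3a|\cdot|/\ell$. Put $r'=r-3a/\ell$ and $K_i=Z_i+r'\mathbb B$, whose support function is $s_i$. By (9), (10) and separation,
$$
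K_i\subset\mathbb B,\qquad\sum_{j\in\mathcal E_i\cup\{i\}}A_{ij}K_j\subset Z_i+\operatorname{im}B_i. \tag{11}
$$

**Step 5: The ReLU certificate.** Fix $0<\rho<r'$. Put $\varepsilon=(r'-\rho)/4$ and $\lambda=1/(1+\varepsilon)$. Choose symmetric polytopes $O_i$ and $P_i$ with
$$
Z_i+\tfrac\varepsilon2\mathbb B\subset O_i\subset Z_i+\varepsilon\mathbb B,\qquad Z_i+(\rho+2\varepsilon)\mathbb B\subset P_i\subset K_i .
$$
Since $O_i\subset\mathbb B$, we have $\lambda^{-1}O_i+\rho\mathbb B\subset P_i$. Let $V_i$ be the norm with unit ball $P_i$. Then $|x|\le V_i(x)\le|x|/\rho$.

Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}B_i)^\perp$. Triangulate the relative boundary of $\Pi O_i$, lift each vertex to a point of $O_i$, and extend linearly on the cone over each simplex. This gives a continuous, piecewise linear, positively homogeneous map $L$ with $\Pi L=\mathrm{id}$ and $L(\Pi O_i)\subset O_i$. If $\Pi=0$, take $L=0$. Define
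$$
\pi_i(x,y)=B_i^\dagger\big(L(\Pi w)-w\big),\qquad w=A_{ii}x+\sum_{j\in\mathcal E_i}A_{ij}y_j,
$$
where $B_i^\dagger$ is the pseudoinverse.

The undisturbed next state is $L(\Pi w)$. By (11) it lies in $vO_i$, where $v=\max\{V_i(x),\max_jV_j(y_j)\}$. With $t=\max\{\lambda v,|d|/\rho\}$, the disturbed state lies in $t(\lambda^{-1}O_i+\rho\mathbb B)\subset tP_i$. This is (4). Letting $\rho\uparrow r'$ completes the proof. ∎

### A.6 Proof of Theorem 5.2

In both examples $B_i=0$.

**Part (i).** Let $M=4\tau+2$. By a volume argument on the sphere, there are unit vectors $p_1,\dots,p_M\in\mathbb R^n$ at mutual distance at least $2\eta$, where $\eta=c_n'\tau^{-1/(n-1)}\le1$ and $c_n'>0$. The network has three layers.

- A source agent has $x^+=d\in\mathbb R^n$.
- Scalar agent $j\in\{1,\dots,M\}$ reads the source and has $x^+=\langle p_j,y\rangle+d$.
- A final scalar agent reads those $M$ agents and has $x^+=M^{-1}\sum_jy_j+d$.

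For a certificate with margin $r$, the unit sublevel sets in the three layers contain $r\mathbb B$, $2r$ and $3r$, respectively. So $r_{\rm cert}\le1/3$.

Under delay bound $\tau$, each state of the final agent depends on at most $2\tau+1$ source states $z\in r\mathbb B$. The inequality $\langle p_j,z\rangle>r(1-\eta^2/2)$ implies $|p_j-z/r|<\eta$, so for each $z$ it holds for at most one $j$. At least half of the $M$ inner products are therefore at most $r(1-\eta^2/2)$.

The same argument applies with signs reversed, so $\|x\|\le r(3-\eta^2/4)$. Hence $r_{\rm any}(\tau)\ge1/3+\eta^2/36$.

**Part (ii).** Each of the two agents reads the first coordinate $y^{(1)}$ of the other:
$$
x^+=(x^{(2)},x^{(3)},x^{(4)},0)+\tfrac14(1,1,-1,1)\,y^{(1)}+d .
$$
Extend all signals by zero to negative times. The first coordinate $o_i$ of agent $i$ satisfies $o_i=FD_io_j+e_i$, where $\|e_i\|\le4\|d\|$ and
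$$
(D_iz)_k=z_{t_{ij,k}},\qquad(Fz)_k=\tfrac14(z_{k-4}-z_{k-3}+z_{k-2}+z_{k-1}).
$$
For $k<0$ we set $t_{ij,k}=k$.

Suppose a certificate with margin $r>0$ exists. Let $m_i$ be the maximum of $x^{(1)}$ on $\{V_i\le1\}$. Starting from zero, feed agent $i$ four points of $\{V_j\le1\}$ with first coordinates $m_j,-m_j,m_j,m_j$. Add the disturbance $(r,0,0,0)$ in the last step. By (4), $m_i\ge m_j+r$. This cannot hold for both agents, so $r_{\rm cert}=0$.

Now fix in-order stamps with delays at most $\tau$. The linear operators $F$ and $D_i$ do not increase the supremum norm. For a finitely supported $z$ with $\|z\|\le1$, define
$$
\Phi(z)=\max\sum_q(\sigma_qz_{k_q}-0.9).
$$
The maximum is over all finite increasing sequences $(k_q)$, including the empty one, and all alternating signs $\sigma_q$. Then $\|z\|\le0.9+\Phi(z)$ and $\Phi(z)\le|\operatorname{supp}z|/10$.

In an optimal sequence, $\sigma_qz_{k_q}\ge0.8$ for all $q$. Otherwise, deleting that term together with an adjacent one, if there is one, would preserve alternation and increase the sum. This has two consequences.

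- **$\Phi(D_iz)\le\Phi(z)$.** Consecutive samples in an optimal sequence for $D_iz$ have opposite signs. Their stamps are therefore distinct, and hence strictly increasing.
- **$\Phi(Fz)\le\Phi(z)/2$.** Since $0.8>3/4$, the four samples of $z$ behind an optimal term for $Fz$ have signs $\sigma_q(+,-,+,+)$. No nonempty suffix of $(+,-,+,+)$ is a prefix of its negative, so consecutive blocks are disjoint. The first three samples of all blocks form one alternating sequence, and the fourth samples form another. Adding their sums gives $4\Phi(Fz)\le2\Phi(z)$.

One output value of a product of $m$ operators $FD_i$ depends on at most $m(\tau+4)$ input samples. After truncating the input to those samples, the bounds above show that the product has norm at most
$$
0.9+2^{-m}m(\tau+4)/10 .
$$
This is at most $0.95$ for some $m=O(\log\tau)$.

Iterating $o_i=FD_io_j+e_i$ now gives $\|o_i\|\le4\|d\|\,m/(1-0.95)=80m\|d\|$. Every state coordinate is bounded by $\max_j\|o_j\|+4\|d\|$. So the gain is $O(\log\tau)$, which proves the claim. ∎

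## Appendix B. Illustrative Example

The variation of the delays is essential. Consider three agents with states $p$, $q$ and $(\xi,\zeta)$, full local information, and all delays equal to one. For $G>0$, let
$$
p_{k+1}=d^1_k,\qquad q_{k+1}=Gp_{k-1}+d^2_k,\qquad \xi_{k+1}=u_k+d^3_k,\qquad \zeta_{k+1}=G(q_{k-1}-\xi_k)+d^4_k .
$$
The centralized feedback $u_k=q_k$ gives $\zeta_{k+2}=-Gd^3_k+d^4_{k+1}$. From a zero history, its peak gain is at most $2G+3$.

Now let the only nonzero disturbance make $p_{k-2}=\pm1$, so that $q_k=\pm G$. The third agent has the same measurements up to time $k$ in both cases, so any local controller produces the same $\xi_{k+1}$. The two values of $\zeta_{k+2}$ differ by $2G^2$. Every local controller therefore has peak gain at least $G^2$, and the ratio of the two gains is unbounded as $G\to\infty$.
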